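\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal Generalization Bounds for Uniformly Stable Algorithms\\ in Terms of the Training Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\gamma$-uniformly stable algorithm with $n$ samples and loss in $[0,1]$ has estimation error $O(\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$. This recent bound is tight in the worst case. We show that its stability term can be reduced once the training losses are taken into account, with no assumption beyond uniform stability. Our bound is computed from the vector of training losses. It is never worse than the worst-case bound, and at every such vector it is the best possible monotone bound, both up to a universal constant. For example, at zero training error the stability term is $\gamma+\gamma\log(1/\delta)/\log(e+n/\log(1/\delta))$. If at most $n^{0.99}$ training losses exceed $\gamma$, then it is $O(\gamma)$ at any polynomially small $\delta$.

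We also prove the explicit bound $6\gamma+\max\{\sqrt{\ln(1/\delta)/(2n)},\,20\gamma\ln(1/\delta)\}$. Thus, until the stability term takes over, the training set obeys Hoeffding's bound for a test set up to an additive $6\gamma$.
\end{abstract}

\section{Introduction}
We study how far the true loss of a learned model can be from its loss on the training set. For many optimization methods, including regularized empirical risk minimization (ERM) and gradient descent, the main dimension-independent guarantees come from stability \cite{BE02,SSSS10,HRS16}. Following Feldman and Vondr\'ak \cite{FV18}, we describe an algorithm by a data-dependent function: $M(s,z)$ is the loss at the point $z$ of the model trained on the dataset $s\in Z^n$.

\begin{defn}[\cite{BE02}]
A function $M\colon Z^n\times Z\to\R$ has uniform stability $\gamma$ if $|M(s,z)-M(s',z)|\le\gamma$ for all $z\in Z$ and all $s,s'\in Z^n$ that differ in one entry.
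\end{defn}

The estimation error of $M$ relative to a distribution $\cP$ over $Z$ is
\[
\Delta_s(M)=\E_{z\sim\cP}[M(s,z)]-\frac1n\sum_{i=1}^nM(s,s_i).
\]
Throughout, $s\sim\cP^n$, the failure probability is $\delta$, and $p=\ln(1/\delta)$. Let $M$ have range in $[0,1]$ and uniform stability $\gamma$. Improving on Bousquet and Elisseeff \cite{BE02}, the main theorem of \cite{FV18} shows that $\E[\Delta_s(M)^2]\le16\gamma^2+2/n$ and that, with probability at least $1-\delta$,
\begin{equation}\label{eq:fv}
\Delta_s(M)\le 8\sqrt{(2\gamma+1/n)\ln(8/\delta)} .
\end{equation}
The dependence on $\gamma$ was made linear up to logarithmic factors in \cite{FV19,BKZ20}. Nguyen-Cung and Nguyen \cite{NN26a} removed the last factor of $\log n$ and obtained, for $p\ge1$,
\begin{equation}\label{eq:nn}
|\Delta_s(M)|=O\bigl(\gamma p+\sqrt{p/n}\bigr).
\end{equation}
In \cite{NN26b} they refined the sampling term to $\sqrt{\Var_z(M(s,z))\,p/n}+p/n$, keeping the stability term $\gamma p$. Whenever it is below one, the bound \eqref{eq:nn} is tight in the worst case \cite{Dew26,NN26b}.

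The worst case is taken over all outcomes of training, whereas the user of a bound sees the training losses. For the sampling term this is known to help: it drops from $\sqrt{p/n}$ to $p/n$ when the model fits the data. We ask whether it also helps for the stability term, which dominates when $\gamma\ge1/\sqrt n$, and what the optimal bound is for given training losses.

\subsection{Our Results}
Let $v(s)=(M(s,s_1),\dots,M(s,s_n))$ be the vector of training losses. For $v\in\R^n$ put $\mu(v)=\frac1n\sum_iv_i$ and $\sigma(v)^2=\frac1n\sum_i(v_i-\mu(v))^2$. For an integer $0\le m<n$, let $W_m(v)$ be \emph{the length of the shortest closed interval that contains all but at most $m$ entries of $v$}. Define
\[
\Gamma(v)=\min_{0\le m<n}\left\{W_m(v)+\frac{\gamma p}{\ln\bigl(e+\frac{n}{m+p}\bigr)}\right\},
\qquad
B(v)=\gamma+\Gamma(v)+\sigma(v)\sqrt{\frac pn}+\frac pn .
\]
The letters $C$ and $c$ denote positive universal constants, which we do not optimize.

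\begin{thm}\label{thm:main}
Let $M\colon Z^n\times Z\to[0,1]$ have uniform stability $\gamma>0$, and let $\cP$ be any distribution over $Z$. For every $\delta\in(0,e^{-3}]$,
\begin{equation}\label{eq:main}
\Pr\bigl[\,|\Delta_s(M)|>C\cdot B(v(s))\,\bigr]\le\delta .
\end{equation}
Moreover, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:hoeff}
\Pr\left[\Delta_s(M)>6\gamma+\max\left\{\sqrt{\frac{\ln(1/\delta)}{2n}},\ 20\gamma\ln(1/\delta)\right\}\right]\le\delta .
\end{equation}
\end{thm}

Since $W_{n-1}=0$, we always have $\Gamma(v)\le\gamma p$. So \eqref{eq:main} implies \eqref{eq:nn}, and hence both bounds of \cite{FV18} up to constants. It can be stronger by an unbounded factor. Take $\gamma=1/\sqrt n$ and $\delta=1/n$, and suppose that at most $n^{0.99}$ training losses turn out to exceed $\gamma$. Then \eqref{eq:main} gives $O(1/\sqrt n)$, while the bounds of \cite{NN26a,NN26b} give $O(\log n/\sqrt n)$.

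Inequality \eqref{eq:hoeff} is an improvement that does not depend on the training losses. If $800\gamma^2np\le1$, then its threshold is at most $(1+0.3/p)\sqrt{p/(2n)}$. Up to the factor $1+0.3/p$, this is Hoeffding's bound for an independent test set.

Our second theorem shows that \eqref{eq:main} is tight at every loss vector. Write $v\preceq u$ if $v$ is no larger and no more spread out than $u$. Formally, $v\le u$ entrywise after both are sorted, and $W_m(v)\le W_m(u)$ for all $m$.

\begin{thm}\label{thm:lower}
For every $n\ge1$, $\gamma\in(0,1]$, $\delta\in(0,e^{-3}]$ and $u\in[0,1]^n$, there are a distribution $\cP$ over a finite set $Z$ and a function $M\colon Z^n\times Z\to[0,1]$ with uniform stability $\gamma$ such that
\[
\Pr\bigl[\,v(s)\preceq u\ \text{ and }\ \Delta_s(M)\ge c\min\{1,B(u)\}\,\bigr]>\delta .
\]
\end{thm}

Consequently, any bound $B'(v(s))$ that is monotone with respect to $\preceq$ and holds with probability $1-\delta$ for all such $M$ and $\cP$ satisfies $B'(u)\ge c\min\{1,B(u)\}$ for every $u$. The function $B$ is itself monotone up to a constant factor, by Lemma~\ref{lem:spread}. As a special case we obtain the optimal bound in terms of the training error alone.

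\begin{cor}\label{cor:mean}
Let $\delta\in(0,e^{-3}]$. For $a\in[0,1]$, with $\gamma p/0=\infty$, put
\[
B_0(a)=\gamma+\frac{\gamma p}{\ln\bigl(e+\min\{n/p,\ \gamma p/a\}\bigr)}+\sqrt{\frac{ap}{n}}+\frac pn .
\]
In the setting of Theorem~\ref{thm:main}, $|\Delta_s(M)|\le C\,B_0(\mu(v(s)))$ with probability at least $1-\delta$. Conversely, for all $n$, $a$ and $\gamma\in(0,1]$ there are such $M$ and $\cP$ for which, with probability greater than $\delta$, the training error is at most $a$ and $\Delta_s(M)\ge c\min\{1,B_0(a)\}$.
\end{cor}

\paragraph{Our techniques}
The Chernoff method rests on the fact that a likelihood ratio has expectation one. We show that this remains nearly true when the alternative distribution depends on the dataset in a stable way. The expectation equals the expected number of fixed points of a random map, and it is bounded by counting pairs of fixed points. This idea is due to Nguyen-Cung and Nguyen \cite[Lemma 3]{NN26a}, who use it on the Boolean cube and then symmetrize. We carry it out directly on $Z^n$, using the standard coupling by exponential clocks (see e.g.\ \cite{AS19,DMS24}). This gives \eqref{eq:hoeff}.

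Two further ingredients give \eqref{eq:main}. The first is a packing argument: if almost all training losses lie in a short interval, then almost all test losses lie close to that interval. It resembles the sphere-packing bound for codes and the moment argument of Dwork and Feldman \cite{DF18}, which also swaps several points at once. It leaves a set of some small measure $q$ on which the loss is uncontrolled, and $q$ can be far larger than the error we want to prove. The second ingredient is a localized fixed point count. It shows that such a set contributes only $O(\gamma p\sqrt q)$ to the stability term, although the set depends on the data.

\paragraph{Applications}
Theorem~\ref{thm:main} can be combined with any known bound on uniform stability. In Section~\ref{sec:apps} we do this for regularized ERM and for private prediction.

\subsection{Additional related work}
For a function that does not depend on the data, the terms $\sigma(v)\sqrt{p/n}+p/n$ form the empirical Bernstein bound \cite{AMS09,MP09}. We obtain them from products of linear factors, as in the betting approach to confidence intervals \cite{WR24}. Fast rates for the excess risk of stable algorithms under a Bernstein condition are proved in \cite{KZ21,NN26b}. These improve the sampling term, and their stability term is at least $\gamma p$. A lower bound at constant confidence appears in \cite{LL20}. Our lower bound for $\Gamma$ adapts a device of Dewasurendra \cite{Dew26}, in which a ramp is applied to the most extreme of many independent features.

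\section{Preliminaries}\label{sec:prelim}
All functions are assumed measurable. The median of a distribution on $\R$ is the least $y$ such that $(-\infty,y]$ has mass at least $1/2$. The median of a vector is that of its empirical distribution. Every closed interval of mass greater than $1/2$ contains the median.

For Theorem~\ref{thm:main} it suffices to consider finite $Z$. Indeed, draw $N$ points from $\cP$, let $\cP_N$ be their empirical distribution, and apply the finite case to $s\sim\cP_N^n$. With probability tending to one as $N\to\infty$, the entries of $s$ come from distinct draws. Conditioned on this, $s\sim\cP^n$ and the other $N-n$ draws are independent of $s$. Hence $\E_{z\sim\cP_N}M(s,z)\to\E_{z\sim\cP}M(s,z)$ by the law of large numbers. The events in the theorem are strict inequalities whose thresholds depend only on $v(s)$, so Fatou's lemma gives the general case. In Sections~\ref{sec:exp} and~\ref{sec:upper} we therefore take $Z$ finite and $\cP(z)>0$ for all $z$.

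\begin{lem}\label{lem:spread}
For every $v\in\R^n$, we have $\frac12\sigma(v)^2\le\frac1n\sum_{m=0}^{n-1}W_m(v)^2\le4\sigma(v)^2$.
\end{lem}
\begin{proof}
Let $d_1\ge\dots\ge d_n$ be the distances of the entries from a point $y$. For $y=\mu(v)$, the inequality $W_m\le2d_{m+1}$ gives the upper bound. If $y$ is the median, then $d_{m+1}\le W_m$ for $m<n/2$. Thus $n\sigma(v)^2\le\sum_id_i^2\le2\sum_{m<n/2}W_m^2$.
\end{proof}

\section{Exponential Moments of Stable Functions}\label{sec:exp}
For $G\colon Z^n\times Z\to\R$, define a data-dependent distribution and its likelihood ratio by
\[
Q_s(z)=\frac{\cP(z)e^{G(s,z)}}{\E_{y\sim\cP}e^{G(s,y)}},\qquad
\Lambda(s)=\prod_{i=1}^n\frac{Q_s(s_i)}{\cP(s_i)} .
\]
To bound $\E\Lambda$ we couple all the $Q_s$. Let $(\xi_z)_{z\in Z}$ be independent exponential variables of rate one. For a distribution $Q$ of full support, let $T(Q)$ be the point $z$ that minimizes $\xi_z/Q(z)$.

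\begin{lem}\label{lem:clock}
$T(Q)$ has distribution $Q$. For distributions $Q,Q'$ of full support and $x\ne y$,
\[
\Pr[T(Q)=x,\ T(Q')=y]\le Q(x)Q(y)(\rho-1)_+,\qquad\text{where }\ \rho=\frac{Q'(y)Q(x)}{Q(y)Q'(x)} .
\]
\end{lem}
\begin{proof}
The variables $\xi_z/Q(z)$ are independent exponentials of rates $Q(z)$. So their minimizer has distribution $Q$ and is independent of their minimum $U$, which has mean one. Given $T(Q)=x$ and $U$, the variable $\xi_y/Q(y)-U$ is exponential of rate $Q(y)$. The event $T(Q')=y$ requires $\xi_y/Q'(y)\le\xi_x/Q'(x)$, that is, $\xi_y/Q(y)\le\rho U$. This has conditional probability at most $Q(y)(\rho-1)_+U$. Now average over $U$.
\end{proof}

We say that $G$ is \emph{$q$-sparse on} $H\subseteq Z^n$ if for every $s\in H$ there is a set $A_s\subseteq Z$ such that $G(s,\cdot)$ is constant outside $A_s$, $\cP(A_s)\le q$, and $s_i\in A_s$ for at most $qn$ indices $i$.

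\begin{lem}\label{lem:tilt}
Let $G$ have uniform stability $\beta$.
\begin{enumerate}
\item[(a)] If $\beta n\le1/10$, then $\E\Lambda(s)\le1+6\beta n$.
\item[(b)] Suppose that $1/2\le Q_s(z)/\cP(z)\le3/2$ for all $s,z$, and that $G$ is $q$-sparse on $H$, where $0<q\le1$. If $\beta n\sqrt q\le1/250$, then $\E[\Lambda(s)\ind(s\in H)]\le2$.
\end{enumerate}
\end{lem}
\begin{proof}
In part (a) put $H=Z^n$. Let $T_1,\dots,T_n$ be independent copies of $T$. Call $s$ \emph{fixed} if $T_i(Q_s)=s_i$ for all $i$. This has probability $\pi(s)=\prod_iQ_s(s_i)$. So the number $N$ of fixed datasets in $H$ satisfies
\[
\E N=\sum_{s\in H}\pi(s)=\E_{s\sim\cP^n}[\Lambda(s)\ind(s\in H)] .
\]
If $\E[N(N-1)]\le\kappa\E N$, then $(\E N)^2\le\E N^2\le(1+\kappa)\E N$, and therefore $\E N\le1+\kappa$. It remains to find such a $\kappa$.

Let $s$ and $s'$ differ exactly on a set $I$ of $k\ge1$ indices. We apply Lemma~\ref{lem:clock} for $i\in I$, and drop the condition on $T_i(Q_{s'})$ for $i\notin I$. This gives
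\begin{equation}\label{eq:pair}
\Pr[s\text{ and }s'\text{ are fixed}]\le\pi(s)\prod_{i\in I}Q_s(s'_i)\,(\rho_i-1)_+ ,
\end{equation}
where
\[
\ln\rho_i=G(s',s'_i)-G(s,s'_i)+G(s,s_i)-G(s',s_i)\le2\beta k .
\]

(a) Put $a=e^{2\beta n}-1$, so that $a\le2.22\beta n\le0.222$. By convexity, $e^{2\beta k}-1\le ak/n$. For a given $I$, the products $\prod_{i\in I}Q_s(s'_i)$ sum to at most one over $s'$. Using $k^k/k!\le e^{k-1}$, we may take
\[
\kappa=\sum_{k=1}^n\binom nk\Bigl(\frac{ak}{n}\Bigr)^k\le\sum_{k\ge1}a^ke^{k-1}=\frac{a}{1-ea}\le6\beta n .
\]

(b) Here $\rho_i\le9$. Since $\rho-1\le4\ln\rho$ on $[1,9]$, we get $(\rho_i-1)_+\le8\beta k$. For a pair $s,s'\in H$, say that $s$ \emph{covers} $i\in I$ if $A_s$ contains $s_i$ or $s'_i$, and define covering by $s'$ in the same way using $A_{s'}$. If neither dataset covers some $i\in I$, then $\rho_i=1$ and the right side of \eqref{eq:pair} vanishes. So in every pair that contributes to $\E[N(N-1)]$, one of the two datasets covers at least $k/2$ indices. The left side of \eqref{eq:pair} is symmetric in $s$ and $s'$. At the cost of a factor of two, we may therefore sum only over ordered pairs $(s,s')$ in which $s$ covers at least $k/2$ indices.

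Fix $s\in H$. The indicator that $s$ covers at least $k/2$ indices is at most $\prod_{i\in I}q^{1/2-\ind(s\text{ covers }i)}$. Define
\[
b_i=\sum_{y\in Z}Q_s(y)\,q^{1/2-\ind(s_i\in A_s\text{ or }y\in A_s)}
\le\sqrt q+\frac{\ind(s_i\in A_s)+3q/2}{\sqrt q}.
\]
Then $\sum_ib_i\le3.5\,n\sqrt q$. The sum of $\prod_{i\in I}Q_s(s'_i)$ over the retained $s'$ at distance $k$ from $s$ is thus at most
\[
\sum_{|I|=k}\ \prod_{i\in I}b_i\le\frac{(3.5\,n\sqrt q)^k}{k!}.
\]
Since $28e/250<1/3$, we may take
\[
\kappa=2\sum_{k\ge1}\frac{(8\beta k)^k(3.5\,n\sqrt q)^k}{k!}\le2\sum_{k\ge1}\bigl(28e\,\beta n\sqrt q\bigr)^k\le1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of eq.~\eqref{eq:hoeff} in Theorem~\ref{thm:main}]
Let $\lambda=\min\{\sqrt{8p/n},\,1/(10\gamma n)\}$ and $G=-\lambda M$. Hoeffding's lemma states that $\ln\E e^{-\lambda X}\le-\lambda\E X+\lambda^2/8$ for $X\in[0,1]$. It gives $\ln\Lambda(s)\ge\lambda n\Delta_s(M)-n\lambda^2/8$. By Lemma~\ref{lem:tilt}(a) and Markov's inequality, $\ln\Lambda(s)\le6\lambda\gamma n+p$ with probability at least $1-\delta$. In that case
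\[
\Delta_s(M)\le6\gamma+\frac\lambda8+\frac p{\lambda n}\le6\gamma+\frac{2p}{\lambda n}=6\gamma+\max\Bigl\{\sqrt{\frac p{2n}},\,20\gamma p\Bigr\}.\qedhere
\]
\end{proof}

\section{Generalization in Terms of the Training Losses}\label{sec:upper}
The proof of \eqref{eq:main} uses three lemmas. The first transfers concentration of the training losses to the test losses.

\begin{lem}\label{lem:pack}
Let $M$ have uniform stability $\gamma$. Let $m\ge0$ and $k\ge1$ be integers with $m+k<n/2$, and let $w\ge0$ and $q>0$. Let $D$ be the set of datasets $s$ for which some closed interval $J$ of length $w$ contains all but at most $m$ entries of $v(s)$ and satisfies
\[
\Pr_{z\sim\cP}\bigl[\dist(M(s,z),J)>w+4k\gamma\bigr]>q .
\]
Then $\cP^n(D)\le\bigl(\frac{m+k}{qn}\bigr)^k$.
\end{lem}
\begin{proof}
For $x\in Z^n$, let $X(x)$ be the set of indices $i$ such that $M(x,x_i)$ is farther than $w+2k\gamma$ from the median of $v(x)$. Draw $s\sim\cP^n$ and an independent uniform $k$-subset $I\subseteq[n]$. Form $x$ by replacing the entries of $s$ in $I$ with fresh samples. Then $x$ is independent of $I$, so
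\begin{equation}\label{eq:pack}
\Pr\bigl[I\subseteq X(x),\ |X(x)|\le m+k\bigr]\le\binom{m+k}{k}\Big/\binom nk\le\Bigl(\frac{m+k}{n}\Bigr)^k .
\end{equation}

Choose an interval $J$ as in the statement for each $s\in D$. With probability at least $\cP^n(D)q^k$, we have $s\in D$ and $\dist(M(s,x_i),J)>w+4k\gamma$ for all $i\in I$. It suffices to show that this implies the event in \eqref{eq:pack}.

Let $J^+$ be $J$ extended by $k\gamma$ on each side, so that it has length $w+2k\gamma$. By stability, $|M(x,z)-M(s,z)|\le k\gamma$ for all $z$. Hence $J^+$ contains at least $n-m-k>n/2$ entries of $v(x)$, and therefore it contains the median of $v(x)$. The indices of these entries are not in $X(x)$, so $|X(x)|\le m+k$. For $i\in I$ we have $\dist(M(x,x_i),J^+)>w+2k\gamma$, so $i\in X(x)$.
\end{proof}

The second lemma is an empirical Bernstein bound for sparse functions. For a data-dependent function $F$ we write $\sigma_s(F)=\sigma(F(s,s_1),\dots,F(s,s_n))$.

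\begin{lem}\label{lem:sparse}
Let $F$ have uniform stability $2\gamma$, satisfy $|F(s,z)-F(s,y)|\le1$ for all $s,z,y$, and be $q$-sparse on $H$, where $0<q\le1$. For all $\tau,t>0$,
\[
\Pr\Bigl[s\in H,\ \ \sigma_s(F)\le\tau,\ \ |\Delta_s(F)|>4\tau\sqrt{t/n}+4t/n+4000\,\gamma t\sqrt q\Bigr]\le4e^{-t}.
\]
\end{lem}
\begin{proof}
Let $\lambda=\min\{1/2,\ \tau^{-1}\sqrt{t/n},\ 1/(2000\gamma n\sqrt q)\}$ and
\[
G_\pm(s,z)=\ln\Bigl(1\pm\lambda\bigl(\E_{y\sim\cP}F(s,y)-F(s,z)\bigr)\Bigr).
\]
The argument of the logarithm has mean one under $\cP$, lies in $[1/2,3/2]$, and has uniform stability $4\lambda\gamma$. So $G_\pm$ has uniform stability $8\lambda\gamma$. It is also $q$-sparse on $H$, and Lemma~\ref{lem:tilt}(b) applies. By Markov's inequality, the probability that $s\in H$ and one of the two likelihood ratios exceeds $e^t$ is at most $4e^{-t}$.

Suppose that both ratios are at most $e^t$ and that $\sigma_s(F)\le\tau$. Write $\Delta=\Delta_s(F)$. The numbers $\E_yF(s,y)-F(s,s_i)$ have average $\Delta$ and average square $\sigma_s(F)^2+\Delta^2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
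\[
\lambda|\Delta|-\lambda^2(\tau^2+\Delta^2)\le t/n .
\]
As $\lambda|\Delta|\le1/2$, it follows that $|\Delta|\le2\lambda\tau^2+2t/(\lambda n)$. Substituting $\lambda$ proves the claim.
\end{proof}

The third lemma lets us choose $\tau$ after seeing the data, at no cost in terms of $n$.

\begin{lem}\label{lem:var}
If $n\ge2$ and $M\colon Z^n\times Z\to[0,1]$ has uniform stability $\gamma$, then $\Var(\sigma_s(M))\le2n\gamma^2+8/n$.
\end{lem}
\begin{proof}
Fix $s$, and put $v=v(s)$, $\sigma=\sigma(v)$ and $d_i=v_i-\mu(v)$. Define $\sigma_i\ge0$ by
\[
\sigma_i^2=\min_{y\in\R}\frac1n\sum_{j\ne i}(v_j-y)^2=\sigma^2-\frac{d_i^2}{n-1}.
\]
If $\sigma>0$, then $0\le\sigma-\sigma_i\le d_i^2/((n-1)\sigma)$. Since $|d_i|\le1$, we get $\sum_i(\sigma-\sigma_i)^2\le n/(n-1)^2\le4/n$, which also holds when $\sigma=0$.

Let $s^{(i)}$ be $s$ with its $i$th entry resampled. Each training loss other than the $i$th moves by at most $\gamma$, so $\sigma_{s^{(i)}}(M)\ge\sigma_i-\gamma$. By the Efron--Stein inequality \cite[Theorem 3.1]{BLM13},
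\[
\Var(\sigma_s(M))\le\sum_i\E\bigl(\sigma_s(M)-\sigma_{s^{(i)}}(M)\bigr)_+^2\le2n\gamma^2+\frac8n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of eq.~\eqref{eq:main} in Theorem~\ref{thm:main}]
We may assume $n\ge p\ge3$, since otherwise $B\ge1$. Put $t=5p$.

\emph{A grid for the standard deviation.} Let $\eta=\gamma\sqrt{n/p}+\sqrt{p/n}$, and let $\tau(s)$ be the least integer multiple of $\eta$ that exceeds $\sigma_s(M)$. Lemma~\ref{lem:var} gives $\Var(\sigma_s(M))\le2p\eta^2$. By Chebyshev's inequality, $\sigma_s(M)$ is within $2\eta\sqrt{p/\delta}$ of its mean with probability at least $1-\delta/2$. In that case $\tau(s)$ belongs to a fixed set $\mathcal T$ of positive numbers with $|\mathcal T|\le4\sqrt{p/\delta}+2\le2e^p$. Also
\begin{equation}\label{eq:sampling}
S(s):=4\tau(s)\sqrt{t/n}+4t/n=O\bigl(\gamma+\sigma(v(s))\sqrt{p/n}+p/n\bigr).
\end{equation}

\emph{Sparse approximations of $M$.} For integers $1\le k\le p$, put $q_k=e^{-t/k}\le e^{-5}$ and $m_k=\lfloor q_k^2n\rfloor-k$. Let $K$ be the set of those $k$ for which $m_k\ge0$. Let $\med(s)$ be the median of $M(s,z)$ for $z\sim\cP$. It changes by at most $\gamma$ when one entry of $s$ is replaced. For $k\in K$ define
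\[
F_k(s,z)=\psi_k\bigl(M(s,z)-\med(s)\bigr),\qquad\psi_k(y)=\operatorname{sign}(y)\,(|y|-11k\gamma)_+ .
\]
The map $\psi_k$ is $1$-Lipschitz and moves each point by at most $11k\gamma$. So $F_k$ has uniform stability $2\gamma$, the values of $F_k(s,\cdot)$ differ by at most one, and
\begin{equation}\label{eq:approx}
\sigma_s(F_k)\le\sigma_s(M),\qquad|\Delta_s(M)-\Delta_s(F_k)|\le22k\gamma .
\end{equation}
Let $H_k$ be the set of $s$ for which $\{z:F_k(s,z)\ne0\}$ has measure at most $q_k$ and contains $s_i$ for at most $q_kn$ indices $i$. Then $F_k$ is $q_k$-sparse on $H_k$. We claim that
\begin{equation}\label{eq:Hk}
\Pr\bigl[W_{m_k}(v(s))\le k\gamma,\ s\notin H_k\bigr]\le e^{-t}.
\end{equation}
To see this, apply Lemma~\ref{lem:pack} with $m=m_k$, $w=k\gamma$ and $q=q_k$. It gives $\cP^n(D)\le q_k^k=e^{-t}$. Suppose that $s\notin D$ and that an interval of length $k\gamma$ contains all but at most $m_k$ training losses. Extend it by $5k\gamma$ on each side. The new interval has length $11k\gamma$ and contains $M(s,z)$ with probability at least $1-q_k>1/2$. So it contains $\med(s)$, and $F_k(s,z)=0$ whenever it contains $M(s,z)$. As $m_k\le q_kn$, we conclude that $s\in H_k$.

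\emph{A union bound.} For each $\tau\in\mathcal T$, apply Lemma~\ref{lem:sparse} to $(F_k,q_k,H_k)$ for all $k\in K$, and to $(M,1,Z^n)$. We exclude the resulting events, the events in \eqref{eq:Hk}, and the event $\tau(s)\notin\mathcal T$. Their total probability is at most
\[
(p+1)\cdot2e^p\cdot4e^{-5p}+pe^{-5p}+\delta/2\le\delta .
\]
Note that $t\sqrt{q_k}=te^{-t/(2k)}\le k$. By \eqref{eq:approx}, every remaining $s$ satisfies
\begin{align}
|\Delta_s(M)|&\le S(s)+20000\,\gamma p,\label{eq:crude}\\
|\Delta_s(M)|&\le S(s)+4022\,\gamma k\qquad\text{for all $k\in K$ with }W_{m_k}(v(s))\le k\gamma.\label{eq:fine}
\end{align}

\emph{The choice of $k$.} Fix such an $s$. Let $m$ attain the minimum in $\Gamma(v(s))$, and put
\[
L=\ln\Bigl(e+\frac n{m+p}\Bigr),\qquad k=\Bigl\lceil\max\Bigl\{\frac{W_m(v(s))}{\gamma},\ \frac{20p}{L}\Bigr\}\Bigr\rceil .
\]
Then $\gamma k\le\gamma+20\,\Gamma(v(s))$. If $k>p$, the result follows from \eqref{eq:sampling} and \eqref{eq:crude}. If $k\le p$, then $L\ge20$ and
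\[
\frac{m+k}{n}\le\frac{m+p}{n}=\frac1{e^L-e}\le e^{-L/2}\le e^{-10p/k}=q_k^2 .
\]
Thus $m\le m_k$. It follows that $k\in K$ and $W_{m_k}(v(s))\le W_m(v(s))\le k\gamma$. The result now follows from \eqref{eq:sampling} and \eqref{eq:fine}.
\end{proof}

\section{Lower Bounds on the Estimation Error}
Fix $n,\gamma,\delta$ and $u$ as in Theorem~\ref{thm:lower}, and write $w_m=W_m(u)$. Call $v\in[0,1]^n$ \emph{dominated} if, for each $m<n$, at most $m$ of its entries exceed $w_m$. Since $w_m$ is at most the $(m+1)$st largest entry of $u$, a dominated vector satisfies $v\preceq u$. We say that $x\ge0$ is \emph{attained} if there are $\cP$ on a finite set and $M$ with range in $[0,1]$ and uniform stability $\gamma$ such that
\[
\Pr\bigl[v(s)\text{ is dominated and }\Delta_s(M)\ge c\min\{1,x\}\bigr]>\delta .
\]
We show that each of the four terms of $B(u)$ is attained, with a universal constant $c$.

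\begin{lem}\label{lem:easy}
The terms $\gamma$ and $p/n$ are attained.
\end{lem}
\begin{proof}
Let $\cP$ be uniform on $[2n]$ and $M(s,z)=\gamma\,\ind(z\notin\{s_1,\dots,s_n\})$. Then $v(s)=0$ and $\Delta_s(M)\ge\gamma/2$ for all $s$. Next let $z$ be a Bernoulli variable of mean $b=\frac12\min\{1,p/n\}$, and let $M(s,z)=z$. With probability $(1-b)^n>e^{-2bn}\ge\delta$, we have $v(s)=0$ and $\Delta_s(M)=b$.
\end{proof}

In view of this lemma, we may assume $p\le n$ in the next two proofs.

\begin{lem}\label{lem:Gamma}
The term $\Gamma(u)$ is attained.
\end{lem}
\begin{proof}
Write $L_m=\ln(e+n/(m+p))$. Let $m^*$ be the least $m$ with $w_m\le\gamma p/L_m$, which exists because $w_{n-1}=0$. Put $L=L_{m^*}$. Then $\Gamma(u)\le2\gamma p/L$, and
\begin{equation}\label{eq:wide}
w_j\ge w_{m^*-1}>\frac{\gamma p}{L_{m^*-1}}\ge\frac{\gamma p}{2L}\qquad\text{for all }0\le j<m^* .
\end{equation}
If $p<20L$, then $\Gamma(u)\le40\gamma$ and Lemma~\ref{lem:easy} applies. Otherwise put
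\[
r=\bigl\lfloor\min\{1/\gamma,\ p/(20L)\}\bigr\rfloor\ge1,\qquad m=\min\{m^*,\lfloor n/4\rfloor\},
\]
and note that $m+r<n/2$. Let $h(j)=\Pr[\mathrm{Bin}(n,1/2)\le j]$ and $d=\lceil1/(2h(m+r))\rceil$. Take $\cP$ uniform on $Z=\{0,1\}^d$. Let $N_j(s)$ be the number of entries of $s$ whose $j$th bit is one, and define
\[
M(s,z)=\gamma\cdot\max_{j\in[d]}\ z_j\min\bigl\{r,\ (m+r-N_j(s))_+\bigr\}.
\]
This function has range in $[0,1]$. Replacing one entry of $s$ changes each $N_j$ by at most one, so $M$ has uniform stability $\gamma$.

Consider the event that $N_j(s)\le m$ for some $j$, and $N_{j'}(s)>m+r$ for all $j'\ne j$. On this event $M(s,z)=\gamma rz_j$. At most $m\le m^*$ training losses are nonzero, and each of these equals $\gamma r\le\gamma p/(2L)$. By \eqref{eq:wide}, $v(s)$ is dominated. Furthermore,
\[
\Delta_s(M)\ge\gamma r\Bigl(\frac12-\frac mn\Bigr)\ge\frac{\gamma r}4\ge\frac18\min\Bigl\{1,\frac{\Gamma(u)}{40}\Bigr\}.
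\]

The counts $N_j$ are independent and $(d-1)h(m+r)\le1/2$. So the event has probability at least $d\,h(m)/2\ge h(m)/(4h(m+r))$. For $1\le j\le n$ we have $h(j)/h(j-1)\le1+\binom nj/\binom n{j-1}\le2n/j$. Using $m+j\ge(m+r)j/r$ for $j\le r$, then $r!\ge(r/e)^r$, and then $m+r\ge(m+p)r/p$, we get
\[
\frac{h(m+r)}{h(m)}\le\prod_{j=1}^r\frac{2n}{m+j}\le\Bigl(\frac{2en}{m+r}\Bigr)^r\le\Bigl(2e\cdot\frac n{m+p}\cdot\frac pr\Bigr)^r .
\]
Here $2e\le e^{2L}$ and $n/(m+p)\le\max\{e^L,4\}\le e^{2L}$. As $r\le p/(20L)\le p/20$, the logarithm of the right side is at most
\[
4Lr+r\ln\frac pr\le\frac p5+\frac{p\ln20}{20}<\frac p2 .
\]
The event therefore has probability at least $e^{-p/2}/4$, which exceeds $\delta$ for $p\ge3$.
\end{proof}

\begin{lem}\label{lem:sigma}
The term $\sigma(u)\sqrt{p/n}$ is attained.
\end{lem}
\begin{proof}
Let $\cP$ be uniform on $\{0,\dots,2n-1\}$ and $M(s,z)=w_z$, where $w_z=0$ for $z\ge n$. Let $\tau^2$ be the variance of $w_z$. Since $w_z=0$ with probability at least $1/2$, Lemma~\ref{lem:spread} gives $\tau^2\ge\frac12\E w_z^2\ge\sigma(u)^2/8$. If $\tau<20\sqrt{p/n}$, then $\sigma(u)\sqrt{p/n}\le60p/n$ and Lemma~\ref{lem:easy} applies.

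Otherwise split $[n]$ into $b=\lfloor p/3\rfloor\ge p/6$ blocks, each of size at least $n/(2b)\ge n/p$. Consider the sum of the losses in a block of size $N$. By the Berry--Esseen theorem, the distribution function of the standardized sum differs from the standard normal one by at most
\[
\frac{\E|w_z-\E w_z|^3}{\tau^3\sqrt N}\le\frac1{\tau\sqrt N}\le\frac1{20}.
\]
So with probability at least $1/10$ the sum is at least $\tau\sqrt N$ below its mean. The blocks are independent. Hence, with probability at least $10^{-b}$,
\begin{equation}\label{eq:dev}
\Delta_s(M)\ge\tau\sqrt{b/(2n)}\ge\tfrac1{10}\,\sigma(u)\sqrt{p/n}.
\end{equation}

Let $Y_m=|\{i:s_i<m\}|$. The sequence $Y_m/m$, for $m=2n,\dots,1$, is a nonnegative martingale of mean $1/2$. By Doob's maximal inequality, with probability at least $1/2$ we have $Y_m\le m$ for all $m$, and then $v(s)$ is dominated. This event and the event \eqref{eq:dev} are both increasing in every $s_i$. By Harris' inequality \cite[Theorem 2.15]{BLM13}, increasing events of independent variables are positively correlated. So both hold with probability at least $10^{-b}/2\ge20^{-b}>e^{-3b}\ge\delta$.
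\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The largest term of $B(u)$ is at least $B(u)/4$, and it is attained by Lemmas~\ref{lem:easy}--\ref{lem:sigma}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Put $x=\min\{n/p,\gamma p/a\}$ and $L=\ln(e+x)$.

For the upper bound, we show that $B(v)=O(B_0(a))$ when $\mu(v)=a$. Clearly $\sigma(v)^2\le a$. If $x\le4$, then $\Gamma(v)\le\gamma p\le2\gamma p/L$. Otherwise, let $m$ be the number of entries of $v$ above $\gamma p/\sqrt x$. Then $m\le n/\sqrt x$ and $p\le n/x$, so
\[
\Gamma(v)\le\frac{\gamma p}{\sqrt x}+\frac{\gamma p}{\ln(e+\sqrt x/2)}=O\Bigl(\frac{\gamma p}L\Bigr).
\]

For the lower bound, note that $v\preceq u$ implies $\mu(v)\le\mu(u)$. By Theorem~\ref{thm:lower}, it suffices to find, for each term $y$ of $B_0(a)$, a vector $u$ with $\mu(u)\le a$ and $B(u)\ge c\min\{1,y\}$. The vector $u=0$ handles $\gamma$ and $p/n$. If $an<2$, then $\sqrt{ap/n}\le p/n$. If $an\ge2$, the vector with $\lfloor an/2\rfloor$ ones and zeros elsewhere has $\sigma(u)^2\ge a/8$.

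Finally, let $u$ have $m_0=\lfloor\frac n2\min\{1,a/(\gamma p)\}\rfloor$ entries equal to $w=\min\{1,\gamma p/L\}$ and zeros elsewhere. Then $\mu(u)\le a$, and $W_m(u)=w$ for $m<m_0$. For $m\ge m_0$ we have $n/(m+p)\le2+2x$, so $\ln(e+n/(m+p))\le2L$. Hence $\Gamma(u)\ge w/2$.
\end{proof}

\section{Applications}\label{sec:apps}
We illustrate the two parts of Theorem~\ref{thm:main} in two settings considered in \cite{FV18}.

\subsection{Regularized Convex Optimization}
Let $\mathcal K$ be a convex body in the Euclidean unit ball, and let the losses $\ell(\cdot,z)\colon\mathcal K\to[0,1]$ be convex and $1$-Lipschitz. For $\lambda\in(0,1]$, let $\theta_s$ minimize $\frac1n\sum_i\ell(\theta,s_i)+\frac\lambda2\|\theta\|^2$ over $\mathcal K$. Then $M(s,z)=\ell(\theta_s,z)$ has uniform stability $4/(\lambda n)$ \cite{BE02,SSSS10}. Let $m(s)$ be the number of training points with nonzero loss. For the hinge loss, this is the number of margin violations.

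\begin{cor}
For $\delta\le e^{-3}$, with probability at least $1-\delta$,
\[
|\Delta_s(M)|\le C\left(\frac1{\lambda n}\Bigl(1+\frac{p}{\ln(e+n/(m(s)+p))}\Bigr)+\frac{\sqrt{m(s)\,p}+p}{n}\right).
\]
If some $\theta^*\in\mathcal K$ has zero expected loss, then with probability at least $1-\delta$,
\[
\E_{z\sim\cP}\ell(\theta_s,z)\le C\left(\lambda+\frac1{\lambda n}\Bigl(1+\frac p{\ln(e+\min\{n/p,\ p/(\lambda^2n)\})}\Bigr)+\frac pn\right).
\]
\end{cor}
\begin{proof}
For $m=\min\{m(s),n-1\}$ we have $W_m(v(s))=0$. Also $\sigma(v(s))^2\le m(s)/n$, so \eqref{eq:main} gives the first bound. In the second case, comparing $\theta_s$ with $\theta^*$ shows that the training error is almost surely at most $\lambda/2$. Apply Corollary~\ref{cor:mean}, noting that $B_0$ is nondecreasing and that $\sqrt{\lambda p/n}\le\lambda+p/n$.
\end{proof}

In the second case a stability term of $\gamma p$ leads to the bound $O(\lambda+p/(\lambda n))$. For $\lambda=1/\sqrt n$ and $p\le\sqrt n$, the corollary improves this by a factor of order $\ln p$. For $\lambda\le n^{-0.51}$ and $\delta=1/n$, it gives $O(1/(\lambda n))$, which is the order of the stability bound in expectation.

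\subsection{Private Prediction}
Let $K(s,x)$ be a randomized predictor that is $\varepsilon$-differentially private in $s$ for each $x$ \cite{DF18}. For any loss $\ell$ with range in $[0,1]$, the function $M(s,(x,y))=\E_K\ell(K(s,x),y)$ has uniform stability $e^\varepsilon-1$ \cite{FV18}. Substituting this into \eqref{eq:hoeff} gives the following.

\begin{cor}
If $e^\varepsilon-1\le1/\sqrt{800\,n\ln(1/\delta)}$, then with probability at least $1-\delta$,
\[
\Delta_s(M)\le\Bigl(1+\frac{0.3}{\ln(1/\delta)}\Bigr)\sqrt{\frac{\ln(1/\delta)}{2n}} .
\]
\end{cor}

\end{document}
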